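\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\m{{\mathbb M}}
\def\R{{\mathbb R}}
\def\A{{\mathcal A}}
\def\G{{\mathcal G}}
\def\J{{\mathcal J}}
\def\Q{{\mathcal Q}}
\def\op{{\mathrm{op}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Rank}{\mathsf{rank}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\begin{document}

\title{Convex envelopes for fixed rank recovery\\ below the nuclear norm threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex envelope for fixed rank approximation yields a non-convex penalty that vanishes exactly on the matrices of rank at most $K$. Its use for recovering an $m\times n$ matrix of rank $K$ from Gaussian measurements is studied. For small rank, about $\frac43K(\sqrt m+\sqrt n)^2$ measurements are shown to remove every stationary point, of any rank, except the true matrix. This is fewer than nuclear norm minimization requires. When $n/m$ is large, $1+\eps$ times the number of degrees of freedom is enough, for every $K$, which is optimal. Stability under noise and linear convergence from any starting point are also proved.
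\end{abstract}

\section{Introduction}
Fix integers $1\le K<m\le n$, and write $\m_{m,n}$ for the real $m\times n$ matrices with the Frobenius norm $\|\cdot\|$. Suppose that a matrix $A_\star$ of rank at most $K$ is observed through $b=\A A_\star+e$, where $\A:\m_{m,n}\to\R^p$ is linear and $e$ is an error. The natural estimate of $A_\star$ solves
\begin{equation}\label{ls}
\begin{aligned}
&\min \|\A A-b\|^2\\
&\text{subject to }\Rank A\le K.
\end{aligned}
\end{equation}
The Eckart--Young--Schmidt theorem solves \eqref{ls} when $\A$ is the identity, but in general the problem has to be relaxed. Relaxations are commonly compared by the number $p$ of measurements they need when $\A$ has independent $N(0,1/p)$ entries, and we use this model throughout. No method succeeds with fewer than $K(m+n-K)$ measurements, the dimension of the manifold of matrices of rank $K$.

The standard relaxation minimizes the nuclear norm $\|A\|_*$ subject to $\A A=b$ \cite{RFP}. It passes from failure to success at a known threshold \cite{ALMT,DG}. For large matrices the threshold is asymptotically
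\begin{equation}\label{nuc}
2K(m+n+\sqrt{mn})\quad\text{as }K/m\to0,\qquad (2-K/m)Kn\quad\text{as }m/n\to0.
\end{equation}
At small rank this is two to three times the number of degrees of freedom.

Let $\mathcal R_K(A)$ be $0$ if $\Rank A\le K$ and $\infty$ otherwise. Building on \cite{LO}, Andersson, Carlsson and Olsson \cite{ACO} showed that the convex envelope of $\mathcal R_K(A)+\|A-F\|^2$ is $\Q(A)+\|A-F\|^2$, where
\[
\Q(A)=\frac1{k_*}\Bigl(\sum_{j>K-k_*}\alpha_j\Bigr)^2-\sum_{j>K-k_*}\alpha_j^2 .
\]
Here $\alpha_j$ are the singular values of $A$, and they determine the integer $k_*\in[1,K]$. The function $\Q(A)+\|A\|^2$ is also known as the square of the spectral $k$-support norm, or of a low-rank inducing norm \cite{AFS,GG}. The penalty $\Q$ is non-negative and vanishes precisely when $\Rank A\le K$, which suggests replacing \eqref{ls} by the minimization of
\begin{equation}\label{J}
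\J(A)=\Q(A)+\gamma\|\A A-b\|^2.
\end{equation}
When $e=0$ we allow $\gamma=\infty$, which stands for the constraint $\A A=b$.

The envelope was put forward as an improvement on the nuclear norm. The obstacle to proving this for recovery is that $\J$ is not convex, so an algorithm may stop at a false stationary point. In \cite{OCB,CGO}, restricted isometry conditions are used to prove uniqueness among stationary points of rank at most $K$, which leaves those of higher rank. Doan and Vavasis \cite{DV} applied a difference-of-convex algorithm to the case $\gamma=\infty$, and observed numerically that it needs fewer measurements than the nuclear norm. For factorized versions of \eqref{ls}, false local minima have been excluded under restricted isometry \cite{BNS,MZ} and under more general conditions \cite{M}. We know of no theorem on the absence of false stationary points or local minima that applies below \eqref{nuc}. Message passing has been reported to come close to the number of degrees of freedom \cite{RG}, but its analysis \cite{BMN} follows one trajectory from a prescribed starting point.

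We show here that $\J$ has no false stationary points in a range where the nuclear norm fails. Theorem \ref{t1} (Section \ref{stat}) applies whenever
\[
p\ge\bigl(\tfrac43+\eps\bigr)K(\sqrt m+\sqrt n)^2\ \text{ and }\ n\ge CK,
\qquad\text{or}\qquad
p\ge(1+\eps)Kn\ \text{ and }\ n\ge Cm,
\]
where $C$ depends only on $\eps>0$. It states that with high probability, for all $\gamma\ge C$ and all $A\in\m_{m,n}$,
\begin{equation}\label{ebprel}
\|A-A_\star\|\le C\bigl(\dist(0,\partial\J(A))+\sqrt\gamma\,\|e\|\bigr).
\end{equation}
Thus for $e=0$ the only stationary point is $A_\star$, and even saddle points are absent. Nothing is assumed about the singular values of $A_\star$. The first condition improves on \eqref{nuc} for every shape when $K/m$ is small; for square matrices it gives $\frac{16}3Kn$ in place of $6Kn$. The second is optimal among all methods, up to the factor $1+\eps$. It cannot be reached by restricted isometry of order $2K$, since $\ker\A$ contains a non-zero matrix of rank at most $2K$ whenever $p<\min(2K,m)n$.

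Section \ref{sub} derives the inequalities for $\partial\Q$ on which the proof rests, and Section \ref{gauss} contains the probabilistic estimates. Section \ref{stat} also shows that for small noise the only stationary point is the exact solution of \eqref{ls}. In Section \ref{prox} we deduce from \eqref{ebprel} that repeated use of the convex relaxation of \cite{ACO} converges linearly to $A_\star$ from any starting point, at a rate that depends only on $\eps$.

\section{The subdifferential of the convex envelope}\label{sub}
Both $\Q$ and $\J$ become convex when $\|A\|^2$ is added. We define their subdifferentials by subtracting $2A$ from those of the resulting convex functions. This agrees with the Fr\'echet, limiting and Clarke subdifferentials. A matrix $A$ is \emph{stationary} if $0\in\partial\J(A)$.

\begin{lemma}\label{l1}
If $2W\in\partial\Q(A)$, then there are a singular value decomposition $A+W=\sum_{j=1}^m z_ju_jv_j^T$ and numbers $1\ge\pi_1\ge\dots\ge\pi_m\ge0$ with $\sum_j\pi_j=K$ such that
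\[
A=\sum_{j}\alpha_ju_jv_j^T,\qquad W=\sum_j w_ju_jv_j^T,\qquad \alpha_j=\pi_jz_j,\qquad w_j=(1-\pi_j)z_j .
\]
Moreover, $\pi_j=1$ if $z_j>z_K$, and $\pi_j=0$ if $z_j<z_K$.
\end{lemma}

This is a form of the description of global minimizers in \cite[Theorem 2]{ACO}.

\begin{proof}
The function $f(A)=\frac12(\Q(A)+\|A\|^2)$ is the convex envelope of $\mathcal R_K(A)+\frac12\|A\|^2$. Its Fenchel conjugate is therefore $f^*(Z)=\frac12\max_\Pi\|\Pi Z\|^2$, where $\Pi$ runs over the orthogonal projections of rank $K$ in $\R^m$. For $Z=A+W$ we have $Z\in\partial f(A)$, that is, $A\in\partial f^*(Z)$. By the formula for the subdifferential of a maximum, $A=\bar\Pi Z$ for a convex combination $\bar\Pi$ of maximizing projections. Each of these is the identity on the eigenspaces of $ZZ^T$ with eigenvalue above $z_K^2$, and zero on those with eigenvalue below $z_K^2$. Hence so is $\bar\Pi$, and it remains to diagonalize $\bar\Pi$ on the eigenspace for $z_K^2$.
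\end{proof}

From now on, $\tilde P$ and $P$ are fixed orthogonal projections of rank $K$ with $A_\star=\tilde PA_\star P$, and $P^\perp=I-P$. Given $A$ and $W$ as in Lemma \ref{l1}, we put $H=A-A_\star$, so that $HP^\perp=AP^\perp$, and
\begin{gather*}
c_j=\|Pv_j\|,\qquad s_j=\|P^\perp v_j\|,\qquad d_j=\alpha_js_j,\\
\Lambda=\sum_j\pi_jz_j^2s_j^2,\qquad \beta=\sum_j\alpha_jw_js_j^2,\qquad \xi=\Bigl(\sum_{j>K}w_j^2c_j^2\Bigr)^{1/2}.
\end{gather*}
Observe that
\begin{equation}\label{beta}
\beta=\Lambda-\|AP^\perp\|^2=\langle W,H\rangle-\langle WP,HP\rangle .
\end{equation}

\begin{lemma}\label{l2}
With this notation,
\begin{gather}
\|AP^\perp\|_*\le\sum_jd_j\le\sqrt{K\Lambda},\qquad \|WP\|^2\le\Lambda,\label{a}\\
\|H\|^2+\langle W,H\rangle=\Lambda+\langle WP+HP,HP\rangle\ge\tfrac34\Lambda,\label{b}\\
\|H\|^2+2\langle W,H\rangle\ge\Lambda-\xi^2-\xi\|H\|.\label{c}
\end{gather}
\end{lemma}

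\begin{proof}
The first part of \eqref{a} is the triangle inequality followed by the Cauchy--Schwarz inequality. By Lemma \ref{l1}, $(z_j^2-z_K^2)(\pi_j-c_j^2)\ge0$ for all $j$. Since $\sum_jc_j^2\le K$, we get
\[
\Lambda-\|WP\|^2\ge\Lambda-\sum_j(1-\pi_j)z_j^2c_j^2=\sum_jz_j^2(\pi_j-c_j^2)\ge z_K^2\sum_j(\pi_j-c_j^2)\ge0 .
\]
The identity in \eqref{b} is \eqref{beta} rearranged, and the inequality follows from $\langle WP+HP,HP\rangle\ge-\frac14\|WP\|^2$.

For \eqref{c}, note that $w_j=(1-\pi_j)z_K$ for $j\le K$, while $\alpha_jw_j=\pi_j(1-\pi_j)z_K^2$ for $j>K$. As $\pi$ is decreasing and $\sum_{j\le K}(1-\pi_j)=\sum_{j>K}\pi_j$,
\[
\sum_{j\le K}w_j^2\le z_K^2(1-\pi_K)\sum_{j>K}\pi_j\le\sum_{j>K}\alpha_jw_j\le\beta+\sum_{j>K}\alpha_jw_jc_j^2 .
\]
The Eckart--Young--Schmidt theorem gives $\sum_{j>K}\alpha_j^2\le\|H\|^2$, so the last sum is at most $\xi\|H\|$. Hence $\|WP\|^2\le\beta+\xi^2+\xi\|H\|$, and by \eqref{beta}
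\[
2\langle W,H\rangle\ge2\beta-\|WP\|^2-\|HP\|^2\ge\beta-\|HP\|^2-\xi^2-\xi\|H\| .
\]
Finally, $\beta-\|HP\|^2=\Lambda-\|H\|^2$.
\end{proof}

The proofs of \eqref{a} and \eqref{b} apply equally to $\tilde P$ and the vectors $u_j$. Thus
\begin{equation}\label{both}
\max\Bigl\{\sum_j\alpha_j\|P^\perp v_j\|,\ \sum_j\alpha_j\|\tilde P^\perp u_j\|\Bigr\}^2\le\tfrac43K\bigl(\|H\|^2+\langle W,H\rangle\bigr).
\end{equation}

\section{Gaussian measurements}\label{gauss}
For $t>0$ put $r=4\sqrt K+t$. Let $\G$ be the compact set of all $G\in\m_{m,n}$ such that
\begin{equation}\label{G1}
\max_{j\le m}|\sigma_j(G)-\sqrt n|\le\sqrt m+r,\qquad\|GP\|_\op\le\sqrt m+r,\qquad\|\tilde PGP\|_\op\le r,
\end{equation}
and, for all unit vectors $u$ and $v$,
\begin{equation}\label{G2}
u^T(G-\tilde PGP)v\le(\sqrt n+r)\|P^\perp v\|+(\sqrt m+r)\|\tilde P^\perp u\| .
\end{equation}

\begin{lemma}\label{l3}
A matrix $G$ with independent $N(0,1)$ entries lies in $\G$ with probability at least $1-5\exp(-t^2/2)$.
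\end{lemma}

\begin{proof}
For a standard Gaussian $k\times l$ matrix with $k\le l$, the extreme singular values have means in $[\sqrt l-\sqrt k,\sqrt l+\sqrt k]$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$. See \cite{DS} for these facts. It follows that \eqref{G1} fails with probability at most $4\exp(-t^2/2)$.

Write $u=\sqrt{1-\tilde a^2}\,u'+\tilde au''$ and $v=\sqrt{1-a^2}\,v'+av''$, with $a,\tilde a\in[0,1]$ and unit vectors $u'\in\ran\tilde P$, $u''\in\ker\tilde P$, $v'\in\ran P$, $v''\in\ker P$. The left side of \eqref{G2} is then
\[
X=\sum_{i=1}^3\tau_i\,x_i^TGy_i,\qquad (x_1,y_1)=(u',v''),\quad(x_2,y_2)=(u'',v'),\quad(x_3,y_3)=(u'',v''),
\]
where $\tau_i\ge0$ and
\begin{equation}\label{aa}
a=(\tau_1^2+\tau_3^2)^{1/2},\qquad \tilde a=(\tau_2^2+\tau_3^2)^{1/2}.
\end{equation}
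Now let $\tau\ge0$ be arbitrary, and take \eqref{aa} as the definition of $a$ and $\tilde a$. Let $\Phi(G)$ be the maximum of $X-a\sqrt n-\tilde a\sqrt m$ over the four unit vectors and all $\tau$ with $a+\tilde a=1$. By homogeneity in $\tau$, the inequality $\Phi(G)\le r$ implies \eqref{G2}. Since $\Phi$ is $1$-Lipschitz, it suffices to show that $\mathbb E\Phi\le4\sqrt K$.

Put $Y=\sum_i\tau_i(\langle g_i,x_i\rangle+\langle h_i,y_i\rangle)$, where the $g_i$ and $h_i$ are independent standard Gaussian vectors in the subspaces to which $x_i$ and $y_i$ belong. The three terms of $X$ involve independent blocks of $G$. For unit vectors and scalars $\tau,\hat\tau\ge0$ we have
\[
\|\tau x-\hat\tau\hat x\|^2+\|\tau y-\hat\tau\hat y\|^2-\|\tau xy^T-\hat\tau\hat x\hat y^T\|^2
=(\tau-\hat\tau)^2+2\tau\hat\tau(1-\langle x,\hat x\rangle)(1-\langle y,\hat y\rangle)\ge0 .
\]
So the increments of $Y$ dominate those of $X$. The Sudakov--Fernique inequality, for processes with a common mean \cite[Theorem 2.2.3]{AT}, gives $\mathbb E\Phi\le\mathbb E\max(Y_1,Y_2)$, where
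\[
Y_1=\|[h_1\ h_3]\|_\op+\|g_1\|-\sqrt n,\qquad Y_2=\|[g_2\ g_3]\|_\op+\|h_2\|-\sqrt m .
\]
These are independent, with means at most $\sqrt2+\sqrt K$ and variances at most $2$. Hence $\mathbb E\Phi\le\sqrt2+\sqrt K+1\le4\sqrt K$.
\end{proof}

We transfer this to $\A$ by Gordon's comparison theorem \cite{G}, in the following form. Let $\Gamma\in\R^{k\times l}$, $g\in\R^k$ and $h\in\R^l$ have independent $N(0,1)$ entries. Let $\mathcal T$ be a compact set of pairs $(x,y)\in\R^l\times\R^k$ with $\|x\|=1$, and let $\psi$ be continuous. Then
\begin{equation}\label{gordon}
\mathbb P\Bigl\{\min_{\mathcal T}\bigl(\|\Gamma x-y\|-\psi(x)\bigr)\le0\Bigr\}\le2\,\mathbb P\Bigl\{\min_{\mathcal T}\bigl(\|g-y\|-\langle h,x\rangle-\psi(x)\bigr)\le0\Bigr\}.
\end{equation}
This is the min-max comparison of $\langle w,\Gamma x\rangle+g_0$ with $\langle w,g\rangle-\langle h,x\rangle$, both shifted by $-\langle w,y\rangle-\psi(x)$ and maximized over unit vectors $w$. Here $g_0$ is an independent $N(0,1)$ variable, and the factor $2$ comes from restricting to $g_0\le0$.

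\begin{lemma}\label{l4}
With probability at least $1-24\exp(-t^2/2)$,
\begin{align}
\sqrt p\,\|\A H\|&\ge(\sqrt{p-1}-t)\|H\|-\max_{G\in\G}\langle G,H\rangle&&\text{for all }H\in\m_{m,n},\label{primal}\\
\dist(\sqrt p\,\A^*\lambda,\G)&\le\sqrt p+t&&\text{for all unit vectors }\lambda\in\R^p.\label{dual}
\end{align}
\end{lemma}

Estimates like \eqref{primal} are the usual tool in convex recovery \cite{CRPW}. The use of Gordon's theorem in \eqref{dual} follows an idea from projection pursuit \cite{MoZ}.

\begin{proof}
For \eqref{primal}, apply \eqref{gordon} to $\Gamma=\sqrt p\,\A$, with $y=0$ and $\psi(H)=\sqrt{p-1}-t-\max_{G\in\G}\langle G,H\rangle$. The event on the right forces $h\notin\G$ or $\|g\|\le\sqrt{p-1}-t$.

For \eqref{dual}, take $\Gamma=\sqrt p\,\A^*$ and $\psi=0$. Let $y$ range over the matrices with $\dist(y,\G)\ge\sqrt p+t$ in a ball, whose radius we then let tend to infinity. The event on the right forces $g\notin\G$ or $\|h\|\ge\sqrt p+t$.

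The norm of a standard Gaussian vector in $\R^p$ has mean between $\sqrt{p-1}$ and $\sqrt p$. By Lemma \ref{l3}, the right side of \eqref{gordon} is thus at most $12\exp(-t^2/2)$ in each case.
\end{proof}

\section{Stationary points}\label{stat}
For $\gamma=\infty$, a stationary point comes with a subgradient $2W\in\partial\Q(A)$ such that $H\in\ker\A$ and $W\in\ran\A^*$, and hence $\langle W,H\rangle=0$. We shall rule out even approximate solutions of these relations. Call $(A,W)$ a \emph{$\delta$-spurious pair} if $2W\in\partial\Q(A)$, $H=A-A_\star\neq0$, and
\[
\|\A H\|\le\delta\|H\|,\qquad\dist(W,\ran\A^*)\le\delta\|H\|,\qquad\langle W,H\rangle\le\delta\|H\|^2 .
\]
The next two propositions are deterministic. In both, $\eps>0$ is given, $\delta>0$ is any number below a threshold that depends only on $\eps$, and $\A$ satisfies \eqref{primal} and \eqref{dual} with $t=\delta\sqrt n$.

\begin{proposition}\label{p1}
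If $K\le\delta^2n$ and $p\ge(\frac43+\eps)K(\sqrt m+\sqrt n)^2$, then there is no $\delta$-spurious pair.
\end{proposition}

\begin{proof}
Let $(A,W)$ be such a pair and let $G\in\G$. Since $A_\star=\tilde PA_\star P$,
\[
\langle G,H\rangle=\sum_j\alpha_j\,u_j^T(G-\tilde PGP)v_j+\langle\tilde PGP,H\rangle .
\]
We bound the sum by \eqref{G2} and \eqref{both}, and the last term by \eqref{G1}. After division by $\|H\|$, \eqref{primal} becomes
\[
\sqrt{p-1}-t-\delta\sqrt p\le\sqrt{\tfrac43(1+\delta)K}\,(\sqrt m+\sqrt n+2r)+r\sqrt K .
\]
Here $t\le r\le5\delta\sqrt n$ and $p\ge n\ge\delta^{-2}$. Hence $p\le(\frac43+O(\delta))K(\sqrt m+\sqrt n)^2$, which is false for small $\delta$.
\end{proof}

To remove the factor $\frac43$ we also use the condition on $W$. When $n/m$ is large, \eqref{primal} and \eqref{dual} together force near equality in a Cauchy--Schwarz inequality. This makes $\xi$ small, so that \eqref{c} can take the place of \eqref{b}.

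\begin{proposition}\label{p2}
If $m\le\delta^2n$ and $p\ge(1+\eps)Kn$, then there is no $\delta$-spurious pair.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eps$ fixed and $\delta\to0$. The symbols $O$ and $o$ refer to this sequence, and inequalities are understood to hold far enough along it. The rank $K$ may be bounded or not. Put $\kappa=p/n\ge(1+\eps)K$. As $\Q$ is homogeneous of degree two, we may scale $A_\star$, $A$ and $W$ by a common factor so that $\|H\|^2=\kappa$. Entries of $m\times m$ matrices are taken in the basis $u_1,\dots,u_m$. The singular value inequalities used below can be found in \cite{B}.

\medskip\noindent\emph{Step 1: the condition on $H$.}
By \eqref{G1}, every $G\in\G$ has $\|G\|_\op=(1+o(1))\sqrt n$ and $\|GP\|=o(\sqrt{Kn})$. Since $\langle G,H\rangle\le\|G\|_\op\|AP^\perp\|_*+\|GP\|\|H\|$, \eqref{primal} gives
\begin{equation}\label{s1}
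\|AP^\perp\|_*\ge(1-o(1))\kappa .
\end{equation}
By \eqref{a} and \eqref{b}, $(1-o(1))\kappa^2/K\le\Lambda\le(\frac43+o(1))\kappa$. Consequently
\begin{equation}\label{s2}
\kappa\le2K,\qquad(1+\eps-o(1))\kappa\le\Lambda\le2\kappa .
\end{equation}
The identity in \eqref{b} now yields
\begin{equation}\label{s3}
-\langle WP+HP,HP\rangle\ge\eps\kappa/2 .
\end{equation}
The left side is at most $\frac14\|WP\|^2$. Together with \eqref{a}, this gives $2\eps\kappa\le\|WP\|^2\le2\kappa$.

\medskip\noindent\emph{Step 2: the condition on $W$.}
Write $W=\A^*\lambda+E$ with $\|E\|\le\delta\sqrt\kappa$. The lower bound on $\|WP\|$ shows that $\lambda\ne0$. Put $\theta=\sqrt\kappa/\|\lambda\|$. By \eqref{dual} there is a $G\in\G$ with
\[
\|\theta(W-E)-G/\sqrt n\|\le\sqrt\kappa+\delta .
\]
Multiplying on the right by $P$ and using the lower bound again, we find that $\theta=O(1)$. Therefore
\[
\|\theta WP\|^2+\|\theta WP^\perp-GP^\perp/\sqrt n\|^2\le\kappa+o(K).
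\]
By \eqref{G1}, all $m$ singular values of $GP^\perp/\sqrt n$ are $1+o(1)$, uniformly. Let $S=\theta(WP^\perp W^T)^{1/2}$. Its eigenvalues are the singular values of $\theta WP^\perp$, so by Mirsky's inequality there are symmetric matrices $N$ and $T$ with
\begin{equation}\label{s4}
S=I+N-T,\qquad\|N\|_\op=o(1),\qquad\|T\|^2+\|\theta WP\|^2\le\kappa+o(K).
\end{equation}

Let $D$ be the diagonal matrix with entries $d_j$. Then $\|D\|^2+\|HP\|^2=\kappa$, and $\|AP^\perp\|_*\le\tr D=O(K)$ by \eqref{a}. Since $S_{jj}\le\|Su_j\|=\theta w_js_j$, \eqref{beta} gives
\[
\langle D,S\rangle\le\theta\beta\le\langle-HP,\theta WP\rangle+o(K).
\]
Combining this with \eqref{s1}, \eqref{s4} and the Cauchy--Schwarz inequality, we obtain
\[
\kappa-o(K)\le\|AP^\perp\|_*\le\tr D\le\langle D,T\rangle+\langle-HP,\theta WP\rangle+o(K)\le\kappa+o(K).
\]
Every member of this chain is thus $\kappa+o(K)$, and it follows that
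\begin{equation}\label{s5}
\|D-T\|^2+\|HP+\theta WP\|^2=o(K),\qquad\tr D-\|AP^\perp\|_*=o(K).
\end{equation}
Substituting in \eqref{s3} gives $\theta(1-\theta)\|WP\|^2\ge\eps\kappa/2-o(K)$, whence
\begin{equation}\label{s6}
\eps/5\le\theta<1 .
\end{equation}

Put $y_j=\alpha_j+\theta w_j$ and $\eta_j=\|N\|_\op+\|(D-T)u_j\|$. From $S=I-D+N+(D-T)$ we get
\[
1-d_j-\eta_j\le S_{jj}\le\theta w_js_j\le|1-d_j|+\eta_j ,
\]
and also $d_j\le1+\eta_j$, because $S_{jj}\ge0$. As $y_js_j=d_j+\theta w_js_j$, this means that
\begin{equation}\label{s7}
1-\eta_j\le y_js_j\le1+3\eta_j .
\end{equation}
By \eqref{s5}, the sum of any $O(K)$ of the $\eta_j$ is $o(K)$, and only $o(K)$ of them exceed any fixed positive number.

\medskip\noindent\emph{Step 3: two nearly diagonal matrices.}
Let $\|\cdot\|_{(K)}$ denote the sum of the $K$ largest singular values. The matrices
\[
B=APA^T,\qquad B'=\theta^2WPW^T
\]
are positive semidefinite of rank at most $K$, with $B_{jj}=\alpha_j^2c_j^2$ and $B'_{jj}=\theta^2w_j^2c_j^2$. We claim that their off-diagonal parts are $o(K)$ in the norm $\|\cdot\|_{(K)}$. Passing to the diagonal does not increase this norm, so it is enough to approximate each of them by some diagonal matrix.

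For $R=S-(I-D)$ we have $\sum_{j\le K}\sigma_j(R)^2=o(K)$, while the corresponding sums for $S$ and $I-D$ are $O(K)$. Since $\|XY\|_{(K)}\le\sum_{j\le K}\sigma_j(X)\sigma_j(Y)$, it follows that
\[
\|S^2-(I-D)^2\|_{(K)}=\|RS+(I-D)R\|_{(K)}=o(K).
\]
This proves the claim for $B'=\theta^2WW^T-S^2$, because $WW^T$ is diagonal.

Next let $L=(AP^\perp A^T)^{1/2}$. Then $0\le L_{jj}\le d_j$, $\|L\|=\|D\|$ and $\tr L=\|AP^\perp\|_*$. Using $d_j\le1+\eta_j\le2+\|(D-T)u_j\|$ and \eqref{s5}, we get
\[
\|L-D\|^2=2\sum_jd_j(d_j-L_{jj})\le4\tr(D-L)+2\|D-T\|\|D\|=o(K).
\]
Hence $\|L^2-D^2\|_*=o(K)$, which proves the claim for $B=AA^T-L^2$.

The claim has two consequences. First, for fixed $\nu>0$,
\begin{equation}\label{s8}
\#\{j:B_{jj}>\nu\}\le K+o(K),\qquad\#\{j:B'_{jj}>\nu\}\le K+o(K).
\end{equation}
Indeed, if $K+l$ diagonal entries exceed $\nu$, then by Weyl's inequality so do $l$ singular values of the off-diagonal part, and thus $\nu\min(l,K)=o(K)$. Second, the block of $B'$ with indices $j>K$ has rank at most $K$, so its trace equals its norm $\|\cdot\|_{(K)}$. Therefore
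\begin{equation}\label{s9}
\theta^2\xi^2=\sum_{j>K}B'_{jj}\le\max\Bigl\{\sum_{j\in\mathcal I}B'_{jj}:\ \mathcal I\subset\{K+1,\dots,m\},\ \#\mathcal I\le K\Bigr\}+o(K).
\end{equation}

\medskip\noindent\emph{Step 4: $\xi$ is small.}
Since $\theta<1$, the numbers $y_j=(\theta+(1-\theta)\pi_j)z_j$ decrease with $j$. So do the ratios $\alpha_j/y_j=\pi_j/(\theta+(1-\theta)\pi_j)$ over the indices with $\alpha_j>0$. Lemma \ref{l1} also shows that
\begin{equation}\label{s10}
w_j\le z_K\ \text{ for all }j,\qquad y_j\ge\theta z_K\ \text{ if }\alpha_j>0 .
\end{equation}
Fix $0<\mu<\min(\eps/3,1/2)$ and put $k=\lfloor(1+\mu)K\rfloor$. Recall that
\begin{equation}\label{s11}
\sum_{j:\,\alpha_j>0}\frac{\alpha_j}{y_j}\,y_js_j=\tr D\ge(1+\eps)K-o(K).
\end{equation}
By \eqref{s7} the terms with $j\le k$ contribute at most $k+o(K)$. Hence $k<m$ and $\alpha_{k+1}>0$. We claim that
\begin{equation}\label{s12}
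y_{k+1}\le1+2\mu .
\end{equation}

Call $j$ regular if $\eta_j\le\mu/6$; all but $o(K)$ indices are regular. If $j$ is regular and $y_j>1+\mu$, then by \eqref{s7}
\[
y_j^2c_j^2>(1+\mu)^2-(1+\mu/2)^2>\mu ,
\]
so $B_{jj}$ or $B'_{jj}$ exceeds $\mu/4$. By \eqref{s8}, at most $3K$ indices have $y_j>1+\mu$.

Suppose that \eqref{s12} fails. Since $k+1>(1+\mu)K$, \eqref{s8} provides a regular index $i\le k+1$ with $B_{ii}\le\mu^3/4$. For this index $y_i>1+2\mu$ and $y_i^2c_i^2>\mu$, so $\alpha_i/y_i<\mu/2$. Then
\[
\theta z_K\ge\theta w_i=y_i-\alpha_i>(1-\mu/2)(1+2\mu)>1+\mu .
\]
By \eqref{s10}, every $j$ with $\alpha_j>0$ has $y_j>1+\mu$, so there are at most $3K$ such indices. Those with $j>k$ have $\alpha_j/y_j<\mu/2$. The left side of \eqref{s11} is therefore at most $k+\frac32\mu K+o(K)$. This contradicts $3\mu<\eps$ and proves \eqref{s12}.

Now \eqref{s10} and \eqref{s12} give $\theta w_j\le\theta z_K\le y_{k+1}\le2$, so $B'_{jj}\le4$ for all $j$. For $j>k$, \eqref{s7} and \eqref{s12} give
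\[
B'_{jj}\le y_j^2-y_j^2s_j^2\le(1+2\mu)^2-(1-2\eta_j)\le8\mu+2\eta_j .
\]
By \eqref{s9}, $\theta^2\xi^2\le12\mu K+o(K)$. Since $\mu$ can be arbitrarily small, \eqref{s6} shows that $\xi^2=o(K)$. But then \eqref{c} yields $\Lambda\le\kappa+o(K)$, contrary to \eqref{s2}.
\end{proof}

We can now prove \eqref{ebprel}. For $\gamma=\infty$, where $e=0$, the product $\sqrt\gamma\|e\|$ is read as zero.

\begin{theorem}\label{t1}
For every $\eps>0$ there is a $C\ge1$ with the following property. Let $A_\star\in\m_{m,n}$ be a fixed matrix of rank at most $K$, let $\A$ have independent $N(0,1/p)$ entries, and suppose that either
\begin{enumerate}
\item[(i)] $n\ge CK$ and $p\ge(\frac43+\eps)K(\sqrt m+\sqrt n)^2$, or
\item[(ii)] $n\ge Cm$ and $p\ge(1+\eps)Kn$.
\end{enumerate}
Then, with probability at least $1-24\exp(-n/C)$,
\begin{equation}\label{eb}
\|A-A_\star\|\le C\bigl(\|V\|+\sqrt\gamma\,\|e\|\bigr)
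\end{equation}
holds simultaneously for all $\gamma\in[C,\infty]$, all $e$, all $A\in\m_{m,n}$ and all $V\in\partial\J(A)$. In particular, if $e=0$ then $A_\star$ is the only stationary point of $\J$.
\end{theorem}

\begin{proof}
Choose $\delta<1$ small enough for Propositions \ref{p1} and \ref{p2}, and put $C=4/\delta^2$. By Lemma \ref{l4}, with the stated probability there is no $\delta$-spurious pair.

Suppose that \eqref{eb} fails for some $\gamma<\infty$, so that $H\neq0$. There is a $2W\in\partial\Q(A)$ with $V/2=W+\gamma\A^*(\A H-e)$, and thus $\dist(W,\ran\A^*)\le\|H\|/C$. Taking the inner product with $H$ gives
\begin{equation}\label{energy}
\langle W,H\rangle+\frac\gamma2\|\A H\|^2\le\frac12\|V\|\|H\|+\frac\gamma2\|e\|^2 .
\end{equation}
The right side is at most $\|H\|^2/C$, so $\langle W,H\rangle\le\delta\|H\|^2$. Since $\langle W,H\rangle\ge-\|H\|^2$ by \eqref{b}, we also get $\|\A H\|^2\le4\|H\|^2/\gamma\le\delta^2\|H\|^2$. Thus $(A,W)$ is $\delta$-spurious, a contradiction.

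If $\gamma=\infty$, then $\A H=0$ and $V/2-W\in\ran\A^*$. So $\langle W,H\rangle=\langle V,H\rangle/2$, and the same contradiction follows.
\end{proof}

Condition (ii) cannot be weakened by more than the factor $1+\eps$. Indeed, let $\Rank A_\star=K$ and $p<K(m+n-K)$. Almost surely $\A$ maps the tangent space at $A_\star$ of the manifold of matrices of rank $K$ onto $\R^p$. By the implicit function theorem, $\A A=\A A_\star$ then has a continuum of solutions of rank $K$.

We next show that the relaxation introduces no bias.

\begin{theorem}\label{t2}
Let $\Rank A_\star=K$ and $C\le\gamma<\infty$ in Theorem \ref{t1}. There is a $c>0$, depending only on $\eps$ and $\gamma$, such that the following holds with the same probability. Whenever $\|e\|\le c\,\sigma_K(A_\star)$, the functional $\J$ has exactly one stationary point, and this point is the unique solution of \eqref{ls}.
\end{theorem}

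\begin{proof}
We work on the event of Lemma \ref{l4} used above, and scale so that $\sigma_K(A_\star)=1$. Implied constants depend only on $\eps$ and $\gamma$. From \eqref{dual}, \eqref{G1} and $p\ge n$ we get $\|\A^*y\|_\op=O(\|y\|)$, or equivalently $\|\A X\|=O(\|X\|_*)$.

At a stationary point $A$, \eqref{eb} and \eqref{energy} give $\|H\|=O(c)$ and $\|\A H\|=O(c)$. Hence $W=-\gamma\A^*(\A H-e)$ has $\|W\|_\op=O(c)$. For small $c$ it follows that $z_K>z_{K+1}$ in Lemma \ref{l1}. So $A$ has rank $K$, and $A^TW=0$, $WA^T=0$.

Let $A'$ be a second stationary point, with corresponding $W'$, and put $\Delta=A'-A$. A matrix $X$ of rank $K$ whose leading $K\times K$ block $X_{11}$ is invertible satisfies $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Applied to $A'$ in the singular bases of $A$, this gives $\|\Delta_{22}\|_*=O(\|\Delta\|^2)$, and so $|\langle W,\Delta\rangle|=O(c)\|\Delta\|^2$. The same holds for $W'$. Therefore
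\begin{equation}\label{two}
\gamma\|\A\Delta\|^2=\langle W-W',\Delta\rangle=O(c)\|\Delta\|^2 .
\end{equation}

Now apply the block formula to both $A$ and $A'$ in the singular bases of $A_\star$, and subtract. Their off-diagonal blocks have norm $O(c)$, so $\|\tilde P^\perp\Delta P^\perp\|_*=O(c)\|\Delta\|$. The remainder $\Delta_0=\Delta-\tilde P^\perp\Delta P^\perp$ is tangent at $A_\star$ to the manifold of matrices of rank $K$. Every $X$ on this manifold has $0\in\partial\Q(X)$, and $(X,0)$ is not $\delta$-spurious, so $\|\A(X-A_\star)\|\ge\delta\|X-A_\star\|$. In the limit, $\|\A\Delta_0\|\ge\delta\|\Delta_0\|$. Hence $\|\A\Delta\|\ge(\delta-O(c))\|\Delta\|$, and for small $c$, \eqref{two} forces $\Delta=0$.

Finally, by Ekeland's principle $\J$ has a minimizing sequence with subgradients tending to zero, and by \eqref{eb} this sequence is bounded. So $\J$ attains its minimum, necessarily at the single stationary point. That point has rank $K$, and $\J(X)=\gamma\|\A X-b\|^2$ whenever $\Rank X\le K$. It is therefore the unique solution of \eqref{ls}.
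\end{proof}

\section{The proximal iteration}\label{prox}
Let $\ell\ge1$, and let $M$ be a self-adjoint operator on $\m_{m,n}$ with $0\preceq M\preceq\ell I$. Starting from any $A_0$, consider
\begin{equation}\label{it}
A_{k+1}\in\argmin_A\ \J(A)+\langle M(A-A_k),A-A_k\rangle .
\end{equation}
Two choices of $M$ make each step a convex problem.

For $M=I$ and $\gamma=\infty$, the step minimizes the convex envelope of $\mathcal R_K(A)+\|A-F\|^2$, with $F=A_k$, subject to $\A A=b$. This is the constrained relaxation of \cite{ACO}, and repeating it is the difference-of-convex method of \cite{DV}.

For $\gamma<\infty$ and $M=\ell I-\gamma\A^*\A$ with $\ell>\max(1,\gamma\|\A\|_\op^2)$, the step minimizes $\Q(A)+\ell\|A-F\|^2$ with $F=A_k-\frac\gamma\ell\A^*(\A A_k-b)$. This is the proximal operator of \cite[Theorem 3]{ACO}, which takes one singular value decomposition.

\begin{theorem}\label{t3}
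Suppose that \eqref{eb} holds, and put $\eta=\sqrt\gamma\|e\|$ and $q=1-(1+20\ell C^2)^{-1}$. Then every sequence \eqref{it} satisfies
\[
\|A_{k+1}-A_\star\|\le2C\sqrt{\ell\,q^{k-1}\J(A_1)}+6C^2\sqrt\ell\,\eta,\qquad k\ge1 .
\]
\end{theorem}

The passage from an error bound to linear convergence is standard, see \cite{LT}.

\begin{proof}
Let $V\in\partial\J(A)$. Since $\J+\|\cdot\|^2$ is convex and $\J(A_\star)=\eta^2$, \eqref{eb} gives
\[
\J(A)\le\eta^2+\langle V,H\rangle+\|H\|^2\le5C^2(\|V\|^2+\eta^2).
\]
By \eqref{it}, the matrix $V_{k+1}=2M(A_k-A_{k+1})$ belongs to $\partial\J(A_{k+1})$. Comparing $A_{k+1}$ with the competitor $A_k$, we also have
\[
\|V_{k+1}\|^2\le4\ell\,\langle M(A_{k+1}-A_k),A_{k+1}-A_k\rangle\le4\ell\bigl(\J(A_k)-\J(A_{k+1})\bigr).
\]
Thus $g_k=\J(A_k)-5C^2\eta^2$ satisfies $g_{k+1}\le20\ell C^2(g_k-g_{k+1})$, that is, $g_{k+1}\le qg_k$. Hence $\J(A_k)\le q^{k-1}\J(A_1)+5C^2\eta^2$. Insert this in $\|V_{k+1}\|^2\le4\ell\J(A_k)$ and apply \eqref{eb} once more.
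\end{proof}

For the first choice of $M$ we have $\ell=1$ and $\J(A_1)\le\|A_0-A_\star\|^2$. Under either hypothesis of Theorem \ref{t1}, $O(\log(1/\tau))$ convex steps thus reduce the initial error by a factor $\tau<1/2$, with a constant that depends only on $\eps$.

\section{Conclusions}
The penalty obtained from the fixed rank convex envelope has no false stationary points with fewer Gaussian measurements than the nuclear norm needs. For matrices with many more columns than rows, this remains true down to the number of degrees of freedom. The constant $C(\eps)$ has not been optimized, and the factor $\frac43$ is not claimed to be sharp. For square matrices of small rank, the exact threshold lies between $2Kn$ and $\frac{16}3Kn$ and remains to be determined.

\begin{thebibliography}{99}
\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
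\bibitem{ACO} F.~Andersson, M.~Carlsson and C.~Olsson. Convex envelopes for fixed rank approximation. arXiv:1608.07731, 2016.
\bibitem{AFS} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.
\bibitem{BMN} R.~Berthier, A.~Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9, 2020.
\bibitem{B} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BNS} S.~Bhojanapalli, B.~Neyshabur and N.~Srebro. Global optimality of local search for low rank matrix recovery. \emph{NIPS}, 2016.
\bibitem{CGO} M.~Carlsson, D.~Gerosa and C.~Olsson. An unbiased approach to low rank recovery. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
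\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.
\bibitem{DV} X.~V. Doan and S.~Vavasis. Low-rank matrix recovery with Ky Fan 2-$k$-norm. \emph{J. Global Optim.} 82, 2022.
\bibitem{DG} D.~L. Donoho and M.~Gavish. Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2014.
\bibitem{G} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{GG} C.~Grussler and P.~Giselsson. Low-rank inducing norms with optimality interpretations. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{LO} V.~Larsson and C.~Olsson. Convex low rank approximation. \emph{Int. J. Comput. Vis.} 120, 2016.
\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46, 1993.
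\bibitem{M} A.~D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.
\bibitem{MZ} A.~D. McRae and R.~Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
\bibitem{MoZ} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
\bibitem{OCB} C.~Olsson, M.~Carlsson and E.~Bylow. A non-convex relaxation for fixed-rank approximation. \emph{ICCV Workshops}, 2017.
\bibitem{RFP} B.~Recht, M.~Fazel and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.
\bibitem{RG} E.~Romanov and M.~Gavish. Near-optimal matrix recovery from random linear measurements. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
\end{thebibliography}
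\end{document}
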